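\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[margin=1in]{geometry}
\usepackage{enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{property}{Property}

\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Chat}{\widehat C}
\newcommand{\cP}{\mathcal P}
\newcommand{\cH}{\mathcal H}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\hs}[1]{\lVert #1\rVert_{\rm HS}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\Ran}{\operatorname{Ran}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\re}{\operatorname{Re}}

\title{Uniform Two-Sided Estimates for Optimal Stabilization Prefactors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
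For the system $\dot x=Ax+Bu$ in $\R^n$, let
\[
\Chat(\delta):=\inf_K\sup_{t\ge0}e^{\delta t}\norm{e^{(A+BK)t}}.
\]
Quan and Wang found the order of $\Chat(\delta)$ as $\delta$ tends to the
supremal achievable rate $\delta_*$, with constants depending on $(A,B)$. We
determine $\Chat(\delta)$ at every rate $\delta\le\delta_*$, up to a factor
depending only on $d=n-\rank B\ge1$. If $P_\gamma$ solves the Riccati equation
for the cost $\int_0^\infty e^{2\gamma t}|x|^2dt$ and
$\cP(\delta)^2=\sup_{\gamma<\delta}2(\delta-\gamma)\norm{P_\gamma}$, then
$\cP(\delta)\le\Chat(\delta)\le1+\pi d\,\cP(\delta)$, and the order $d$ is
optimal. We also prove a Kreiss matrix theorem for feedback: a Hautus test whose
spectral parameter is a matrix of size at most $d$ gives $\Chat(\delta)$ within
a factor $18d\log^2(9d)$. Smaller matrices do not suffice. For controllable
pairs and $\delta\ge2\norm A$, we deduce that $1/\Chat(\delta)$ is comparable to
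the least singular value of a scaled Kalman matrix, with constants depending
only on $n$.
\end{abstract}

\section{Introduction}\label{sec:intro}

Let $A\in\R^{n\times n}$ and $B\in\R^{n\times m}$. We study the control system
\begin{equation}\label{eq:system}
\dot x(t)=Ax(t)+Bu(t),\qquad t\ge0.
\end{equation}
The Euclidean, operator and Hilbert--Schmidt norms are written $|\cdot|$,
$\norm\cdot$ and $\hs\cdot$. Let $-\delta_*$ be the largest real part of an
uncontrollable eigenvalue of $(A,B)$, with $\delta_*=+\infty$ if the pair is
controllable.

\vskip5pt
\noindent{\bf Motivation and significance}
A feedback that enforces the decay rate $\delta$ may first have to amplify the
state. Quan and Wang~\cite{QW} measure the unavoidable amplification by the
\emph{optimal stabilization prefactor}
\begin{equation}\label{eq:Chat}
\Chat(\delta):=\inf_{K\in\R^{m\times n}}\sup_{t\ge0}
e^{\delta t}\norm{e^{(A+BK)t}}.
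\end{equation}
We allow any real $\delta$. The prefactor is finite for $\delta<\delta_*$ and
infinite for $\delta>\delta_*$. The two theorems of~\cite{QW} give
\begin{equation}\label{eq:QW}
\Chat(\delta)\asymp\delta^{\mu-1}\quad(\delta\to+\infty),
\qquad
\Chat(\delta)\asymp(\delta_*-\delta)^{-(q-1)}\quad(\delta\uparrow\delta_*).
\end{equation}
The first law holds for controllable pairs with largest controllability index
$\mu$. The second holds for stabilizable, uncontrollable pairs, where $q$ is the
size of the largest uncontrollable Jordan block on the line
$\re\lambda=-\delta_*$.

The constants in \eqref{eq:QW}, and the rates from which the two laws apply,
depend on the pair. They cannot be uniform, since $\mu$ and $q$ jump under
arbitrarily small perturbations. Thus \eqref{eq:QW} does not tell how large the
prefactor of a given system is at a given rate. The definition \eqref{eq:Chat}
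is also hard to use for this purpose, because it is a nonconvex minimization
over unbounded gains. We look for formulas that contain no gain $K$, hold at
all rates, and lose only a factor depending on the dimension.

\vskip5pt
\noindent{\bf Main results}
Put $d:=n-\rank B$. If $d=0$, then $\Chat\equiv1$, so \emph{we assume $d\ge1$
throughout}. Let $\Pi$ be the orthogonal projection onto $\Ran B$, and let the
columns of $N\in\R^{n\times d}$ be an orthonormal basis of $\ker B^\top$. Set
$A_0:=N^\top AN$ and $B_0:=N^\top A\Pi$. For $\gamma<\delta_*$, the equation
\begin{equation}\label{eq:ARE}
(A_0+\gamma I)^\top P+P(A_0+\gamma I)-PB_0B_0^\top P+I=0
\end{equation}
has a unique positive semidefinite solution $P_\gamma$; see
Subsection~\ref{sec:LQ}. Define
\begin{equation}\label{eq:P}
\cP(\delta):=\sup_{\gamma<\delta}\sqrt{2(\delta-\gamma)\norm{P_\gamma}},
\qquad \delta\le\delta_*.
\end{equation}
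In the first two theorems, the value $+\infty$ is allowed when
$\delta=\delta_*$.

\begin{theorem}\label{thm:riccati}
For every pair $(A,B)$ and every real $\delta\le\delta_*$,
\begin{equation}\label{eq:main}
\cP(\delta)\le\Chat(\delta)\le1+\pi d\,\cP(\delta).
\end{equation}
The order $d$ is optimal: for every even $d$ and every $\delta$, there is a
controllable single-input pair with
$\Chat(\delta)\ge\frac d{10}\cP(\delta)$.
\end{theorem}

\begin{remark}
$(i)$ We always have $\cP(\delta)\ge1$, so the two sides of \eqref{eq:main}
differ by a factor of at most $1+\pi d$. Both laws in \eqref{eq:QW} are limiting
cases of this estimate; see Remark~\ref{rem:endpoints}. It also describes the
passage from one law to the other, as in Example~1.

$(ii)$ The matrix $P_\gamma$ gives the least value of
$\int_0^\infty e^{2\gamma t}|x|^2dt$. The optimal trajectory changes with
$\gamma$, is constrained only in mean square, and need not decay at the rate
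$\delta$. The upper bound turns these separate estimates into a single feedback
with a pointwise bound at the full rate $\delta$. The feedback is obtained from
the linear matrix inequality \eqref{eq:LMI} by formula \eqref{eq:gain}.
\end{remark}

Our second estimate is stated directly in terms of $A$ and $B$. Let
$\cH(\delta)$ be the infimum of the numbers $h\ge0$ such that
\begin{equation}\label{eq:hautus}
\sigma\hs\Psi\le h\,\hs{A^\top\Psi-\Psi T}
\end{equation}
whenever $\sigma>0$, $1\le k\le d$, and $\Psi\in\C^{n\times k}$,
$T\in\C^{k\times k}$ satisfy
\begin{equation}\label{eq:tests}
B^\top\Psi=0,\qquad T+T^*\ge2(\sigma-\delta)I.
\end{equation}
If there is no such $h$, we set $\cH(\delta)=+\infty$.

\begin{theorem}\label{thm:kreiss}
For every pair $(A,B)$ and every real $\delta\le\delta_*$,
\begin{equation}\label{eq:kreiss}
\cH(\delta)\le\Chat(\delta)\le18\,d\log^2(9d)\,\cH(\delta).
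\end{equation}
If $d\ge2$ and only sizes $k\le d-1$ are allowed in \eqref{eq:hautus}, then the
upper bound fails for every constant depending only on $d$.
\end{theorem}

\begin{remark}
$(i)$ For $k=1$, inequality \eqref{eq:hautus} is a quantitative form of the
Hautus stabilizability test~\cite{Hautus}. If also $B=0$, it is the Kreiss
resolvent condition for $A+\delta I$. The last assertion of the theorem shows
that this scalar condition does not control the prefactor of a system with
inputs.

$(ii)$ We will see that $\cH(\delta)\le\cP(\delta)$. By
Theorem~\ref{thm:riccati}, the factor in \eqref{eq:kreiss} is therefore optimal
up to the logarithms. We do not know whether they can be removed.
\end{remark}

For large rates, no supremum is needed. For $\delta>0$, let $s(\delta)$ be the
smallest of the $n$ singular values of the scaled Kalman matrix
\begin{equation}\label{eq:kalman}
\bigl[\Pi,\ \delta^{-1}A\Pi,\ \ldots,\ \delta^{-(n-1)}A^{n-1}\Pi\bigr].
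\end{equation}

\begin{theorem}\label{thm:kalman}
There are constants $c_n,C_n>0$, depending only on $n$, such that every
controllable pair satisfies
\[
\frac{c_n}{s(\delta)}\le\Chat(\delta)\le\frac{C_n}{s(\delta)},
\qquad\delta\ge2\norm A.
\]
\end{theorem}

For a fixed pair, $s(\delta)\asymp\delta^{-(\mu-1)}$ as $\delta\to+\infty$.
Theorem~\ref{thm:kalman} thus strengthens the first law in \eqref{eq:QW} to an
estimate with an explicit threshold and constants independent of the pair.

\vskip5pt
\noindent{\bf Related work}
That fast closed-loop poles force large transients goes back to
Izmailov~\cite{Izmailov}; see also~\cite{Polyak}. An upper bound with exponent
$\mu-1$ is due to Li, Zhou and Cao~\cite{LZC}, and the two-sided laws
\eqref{eq:QW} to Quan and Wang~\cite{QW}. Huang, Quan and Wang~\cite{HQW} have
since studied the large-rate growth of the prefactor for Schr\"odinger
equations. Linear-quadratic theory is used in~\cite{XXZ} for quantitative rapid
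stabilization of parabolic equations.

At a fixed rate, Hinrichsen, Plischke and Wirth~\cite{HPW} characterized by
linear matrix inequalities the transient bounds that a feedback can achieve
with a quadratic Lyapunov function. They noted that a characterization of all
achievable bounds was missing. Theorems~\ref{thm:riccati} and~\ref{thm:kreiss}
give one up to the stated factors.

For $B=0$, the Kreiss matrix theorem gives the peak within a factor $en$
\cite{Kreiss,LT,Spijker}, which is better than \eqref{eq:kreiss} in that case.
Applying it to $A+BK$ leaves a nonconvex minimization over $K$, of the kind
studied by Apkarian and Noll~\cite{AN}.

The work closest to ours in method is that of Li and Zhou~\cite{LZ}, which also
concerns $B=0$. They show that the best quadratic Lyapunov bound of a Hurwitz
matrix of order $n\ge2$ exceeds its peak by a factor of at most $2(n-1)$. They
also approximate the peak within $\sqrt n$ by time averages of the semigroup.
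Their first result combines semidefinite duality with a unitary realization,
and Proposition~\ref{prop:dual} is a continuous-time version of this device for
systems with inputs. In our problem no semigroup is given in advance, and the
information at each rate $\gamma$ comes from a different control. The main new
step, Proposition~\ref{prop:deform}, combines this information by deforming the
realization through all rates.

Section~\ref{sec:prelim} collects the tools. The three estimates are proved in
Sections~\ref{sec:riccati}, \ref{sec:kreiss} and~\ref{sec:kalman}.
Section~\ref{sec:examples} contains an application and the two optimality
assertions, and Section~\ref{sec:appendix} the deferred proofs.

\section{Preliminaries}\label{sec:prelim}

Replacing $(A,\delta,\gamma,T)$ by $(A+\delta I,0,\gamma-\delta,T+\delta I)$
changes none of the values $\Chat(\delta)$, $\cP(\delta)$, $\cH(\delta)$. In
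Sections~\ref{sec:prelim}--\ref{sec:kreiss} we therefore take
\[
\delta=0\le\delta_*,
\]
and write $\Chat$, $\cP$, $\cH$ for the three values at $0$.

\subsection{The reduced linear-quadratic problem}\label{sec:LQ}

If $x$ solves \eqref{eq:system}, then $y=N^\top x$ and $w=\Pi x$ satisfy
$|x|^2=|y|^2+|w|^2$ and
\begin{equation}\label{eq:reduced}
\dot y=A_0y+B_0w.
\end{equation}
We regard $w$ as the control in \eqref{eq:reduced}. Since $NN^\top+\Pi=I$, the
relations $\zeta^*A_0=\lambda\zeta^*$ and $\zeta^*B_0=0$ together are
equivalent to $(N\zeta)^*A=\lambda(N\zeta)^*$. Hence $(A_0,B_0)$ and $(A,B)$
have the same uncontrollable eigenvalues, and $(A_0+\gamma I,B_0)$ is
stabilizable for $\gamma<\delta_*$. Standard linear-quadratic theory~\cite{LR}
gives the following.

\begin{property}\label{pr:LQ}
For $\gamma<\delta_*$, equation \eqref{eq:ARE} has a unique positive
semidefinite solution $P_\gamma$, and
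\[
y_0^\top P_\gamma y_0=\min\int_0^\infty e^{2\gamma t}(|y|^2+|w|^2)\,dt,
\]
where the minimum is over solutions of \eqref{eq:reduced} with $y(0)=y_0$ and
$w\in L^2_{\rm loc}$. It is attained for $w=-B_0^\top P_\gamma y\in\Ran B$, and
then $e^{\gamma t}y(t)$ decays exponentially.
\end{property}

\begin{lemma}\label{lem:pair}
Let $\sigma>0$. Let $\Psi\in\C^{n\times k}$ satisfy $B^\top\Psi=0$, and let all
eigenvalues of $T\in\C^{k\times k}$ have real part greater than $\sigma$. With
$E:=A^\top\Psi-\Psi T$,
\[
|\Psi\eta|^2\le\norm{P_{-\sigma}}\int_0^\infty e^{2\sigma t}|Ee^{-Tt}\eta|^2dt,
\qquad\eta\in\C^k.
\]
\end{lemma}

\begin{proof}
Take the optimal pair $(y,w)$ for $\gamma=-\sigma$ and $y_0=N^\top\Psi\eta$,
extended to complex data by linearity. Then $x:=Ny+w$ satisfies
$N^\top(\dot x-Ax)=0$ and
$\int_0^\infty e^{-2\sigma t}|x|^2dt\le\norm{P_{-\sigma}}|\Psi\eta|^2$.
The function $\phi(t):=\Psi e^{-Tt}\eta$ takes values in $\Ran N$, so
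\[
\frac d{dt}(x^*\phi)=x^*(A^\top\phi+\dot\phi)=x^*Ee^{-Tt}\eta.
\]
The product $x^*\phi$ equals $|\Psi\eta|^2$ at $t=0$ and tends to zero at
infinity. Integrate and apply the Cauchy--Schwarz inequality.
\end{proof}

\subsection{Lossless pairs}

We call $(L,F)\in\R^{r\times r}\times\R^{n\times r}$ a \emph{lossless pair} of
order $r$ if $-L$ is Hurwitz and
\[
L+L^\top=F^\top F.
\]
Let $\ell_1,\ldots,\ell_r$ be the eigenvalues of $L$, with multiplicity, and
put $b_k:=\re\ell_k>0$. Define
\begin{equation}\label{eq:RDp}
R(z):=(zI+L)^{-1},\qquad
D:=2\int_0^\infty e^{-L^\top t}e^{-Lt}dt,\qquad
p_k(\omega):=\frac{b_k}{\pi|i\omega+\ell_k|^2}.
\end{equation}
The Poisson kernels $p_k$ satisfy $\int_\R p_k=1$ and
$\int_\R p_k^2=1/(2\pi b_k)$.

\begin{property}\label{pr:lossless}
Let $(L,F)$ be a lossless pair of order $r$, and let $U$ be a complex matrix
with $r$ columns.
\begin{enumerate}[label=\textup{(\roman*)}]
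\item We have
\[
\int_0^\infty|Fe^{-Lt}\eta|^2dt=|\eta|^2,\qquad
\int_\R\hs{UR(i\omega)F^\top}^2d\omega=2\pi\hs U^2.
\]
For $\re z>0$, both $\norm{FR(z)}$ and $\norm{R(z)F^\top}$ are at most
$(2\re z)^{-1/2}$.
\item $\hs{DF^\top}\le\sqrt2\,\sum_kb_k^{-1/2}$.
\item $\hs{UDF^\top}\le2\sum_k\int_\R\norm{UR(i\omega)F^\top}\,p_k(\omega)\,d\omega$.
\end{enumerate}
\end{property}

The proof is in Appendix~\ref{app:lossless}.

\section{Proof of Theorem~\ref{thm:riccati}}\label{sec:riccati}

The lower bounds of the first two theorems are proved together.

\begin{proposition}[Lower bounds]\label{prop:lower}
We have $1\le\cH\le\cP\le\Chat$.
\end{proposition}

\begin{proof}
For the first inequality, take $k=1$ and $T=\sigma\to+\infty$ in
\eqref{eq:hautus}. Next, let $\sigma,\Psi,T$ satisfy \eqref{eq:tests}, so that
$\norm{e^{-Tt}}\le e^{-\sigma t}$. Apply Lemma~\ref{lem:pair} with $\sigma/2$
in place of $\sigma$, and sum over an orthonormal basis of vectors $\eta$. This
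gives
\[
\sigma^2\hs\Psi^2\le\sigma\norm{P_{-\sigma/2}}\hs{A^\top\Psi-\Psi T}^2,
\]
and hence $\cH\le\cP$. Finally, suppose that $\norm{e^{(A+BK)t}}\le C$ for all
$t\ge0$. Using $x(t)=e^{(A+BK)t}Ny_0$ as a competitor in Property~\ref{pr:LQ},
we get $2\sigma\norm{P_{-\sigma}}\le C^2$ for all $\sigma>0$. Thus
$\cP\le\Chat$.
\end{proof}

For the upper bound, we describe the obstructions to a good quadratic Lyapunov
function. A \emph{test system} consists of a lossless pair $(\Lambda,F)$ of
order $r$, with $1\le r\le d$, and matrices $\Phi\in\R^{n\times r}$,
$\Omega\in\R^{n\times n}$ such that
\begin{equation}\label{eq:test}
B^\top\Phi=0,\qquad A^\top\Phi-\Phi\Lambda=-\Omega F.
\end{equation}

\begin{proposition}[Reduction to test systems]\label{prop:dual}
Let $c\ge0$. If every test system satisfies $\hs{\Phi F^\top}\le c\hs\Omega$,
then $\Chat\le1+c$.
\end{proposition}

\begin{proof}
Put $\kappa:=(1+c)^2$. It suffices to find a symmetric matrix $Q$ with
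\begin{equation}\label{eq:LMI}
I\le Q\le\kappa I,\qquad N^\top(AQ+QA^\top)N\le0.
\end{equation}
Indeed, we may then choose $K$ so that
\begin{equation}\label{eq:gain}
BK=-\Pi(AQ+QA^\top)(I-\tfrac12\Pi)Q^{-1}.
\end{equation}
The matrix $M=A+BK$ satisfies
$MQ+QM^\top=(I-\Pi)(AQ+QA^\top)(I-\Pi)\le0$. Hence $x^\top Q^{-1}x$ does not
increase along the closed loop, and $\norm{e^{Mt}}^2\le\kappa$.

Suppose that \eqref{eq:LMI} has no solution. Then the compact convex set
$\{N^\top(AQ+QA^\top)N:I\le Q\le\kappa I\}$ can be strictly separated from the
negative semidefinite cone. This gives a nonzero $Z=NZ_0N^\top\ge0$ such that
$W:=A^\top Z+ZA$ satisfies $\tr(WQ)>0$ whenever $I\le Q\le\kappa I$. Let
$W_\pm$ be the positive and negative parts of $W$. Choosing $Q=\kappa I$ on
$\Ran W_-$ and $Q=I$ on its orthogonal complement, we obtain
\begin{equation}\label{eq:traces}
\tr W_+>\kappa\tr W_-.
\end{equation}

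Write $Z=\Phi\Phi^\top$, where $\Phi$ has full column rank $r\le d$. Then
$B^\top\Phi=0$. Let $\Pi_0$ be the orthogonal projection onto $\ker\Phi^\top$,
and put $\Omega:=W_-^{1/2}$. Since $\Pi_0W\Pi_0=0$, the rows of
$\Pi_0W_+^{1/2}$ and of $\Pi_0\Omega$ have the same Gram matrix. So
$\Pi_0W_+^{1/2}O=\Pi_0\Omega$ for some orthogonal matrix $O$. In other words,
\[
W_+^{1/2}O=\Omega-\Phi F^\top\qquad\text{for some }F\in\R^{n\times r}.
\]
By \eqref{eq:traces} and the triangle inequality,
\begin{equation}\label{eq:violate}
\hs{\Phi F^\top}>c\hs\Omega.
\end{equation}
Put $S:=A^\top\Phi+\Omega F$. Expanding
$W=(\Omega-\Phi F^\top)(\Omega-\Phi F^\top)^\top-\Omega\Omega^\top$ gives
\[
S\Phi^\top+\Phi S^\top=\Phi F^\top F\Phi^\top.
\]
Multiplying on the left by $\Pi_0$, we find $\Pi_0S=0$. Thus $S=\Phi\Lambda$
for some $\Lambda$, and the same identity gives
$\Lambda+\Lambda^\top=F^\top F$. In particular, \eqref{eq:test} holds.

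It remains to make $-\Lambda$ Hurwitz. Let $V$ be the largest
$\Lambda$-invariant subspace of $\ker F$. On $V$ we have
$\Lambda^\top=-\Lambda$, so $V^\perp$ is also $\Lambda$-invariant. It contains
$\Ran F^\top$, which is nonzero by \eqref{eq:violate}. Restrict $\Phi$,
$\Lambda$ and $F$ to $V^\perp$, using an orthonormal basis. This preserves
\eqref{eq:test}, the identity $\Lambda+\Lambda^\top=F^\top F$ and the product
$\Phi F^\top$. Every eigenvector $v$ of the restricted matrix, with eigenvalue
$\lambda$, satisfies $2\re\lambda\,|v|^2=|Fv|^2>0$. We have obtained a test
system satisfying \eqref{eq:violate}, contrary to the hypothesis.
\end{proof}

Lemma~\ref{lem:pair} applies at the level $\sigma$ only to the eigenvalues of
$\Lambda$ whose real parts exceed $\sigma$. These real parts may lie on many
different scales. We therefore express $\Phi F^\top$ as an integral over all
levels.

\begin{proposition}[Deformation of a test system]\label{prop:deform}
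Consider a test system. Let $\lambda_1,\ldots,\lambda_r$ be the eigenvalues of
$\Lambda$, and put $a_k:=\re\lambda_k$ and $a:=\max_ka_k$. For each
$\sigma\in(0,a)$ there are a matrix $\Phi_\sigma$ and a lossless pair
$(L_\sigma,F_\sigma)$ with the following properties. The eigenvalues of
$L_\sigma$ are the numbers $\lambda_k-\sigma$ with $a_k>\sigma$, and
\begin{equation}\label{eq:level}
B^\top\Phi_\sigma=0,\qquad
A^\top\Phi_\sigma-\Phi_\sigma(L_\sigma+\sigma I)=-\Omega F_\sigma.
\end{equation}
If $D_\sigma$ is associated with $L_\sigma$ as in \eqref{eq:RDp}, then
\begin{equation}\label{eq:integral}
\hs{\Phi F^\top}\le\int_0^a\hs{\Phi_\sigma D_\sigma F_\sigma^\top}\,d\sigma.
\end{equation}
\end{proposition}

\begin{proof}
For $\sigma\ge0$ and $\eta\in\R^r$, put
\[
q_\sigma(\eta):=\int_0^\infty e^{2\sigma t}|Fe^{-\Lambda t}\eta|^2dt
\in[0,+\infty].
\]
This is nondecreasing in $\sigma$, and $q_0(\eta)=|\eta|^2$. Let $V_\sigma$ be
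the real spectral subspace of $\Lambda$ for the eigenvalues with $a_k>\sigma$.
The set where $q_\sigma$ is finite is a subspace containing $V_\sigma$ and
invariant under $e^{-\Lambda t}$, $t\ge0$. If it were larger than $V_\sigma$,
its complexification would contain an eigenvector $v$ with
$\re\lambda\le\sigma$. But $Fv\ne0$, so the integral diverges for $v$. Hence
$q_\sigma$ is finite exactly on $V_\sigma$.

For $0\le\sigma<a$, let the columns of $J_\sigma$ be a $q_\sigma$-orthonormal
basis of $V_\sigma$. Define $\Phi_\sigma$, $F_\sigma$ and $L_\sigma$ by
\[
\Phi_\sigma:=\Phi J_\sigma,\qquad F_\sigma:=FJ_\sigma,\qquad
(\Lambda-\sigma I)J_\sigma=J_\sigma L_\sigma.
\]
Then $L_\sigma$ has the stated eigenvalues, and \eqref{eq:level} follows from
\eqref{eq:test}. Orthonormality says that
$\int_0^\infty e^{-L_\sigma^\top t}F_\sigma^\top F_\sigma e^{-L_\sigma t}dt=I$.
The corresponding Lyapunov equation is
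$L_\sigma+L_\sigma^\top=F_\sigma^\top F_\sigma$, so the pair is lossless.

Put $Y_\sigma:=J_\sigma J_\sigma^\top$ for $\sigma<a$, and $Y_a:=0$. Then
\begin{equation}\label{eq:legendre}
v^\top Y_\sigma v=\max_{\eta\in\R^r}\bigl(2v^\top\eta-q_\sigma(\eta)\bigr),
\qquad v\in\R^r,
\end{equation}
and the maximum is attained at $\eta=Y_\sigma v$. Thus $Y_\sigma$ does not
depend on the chosen basis, it is nonincreasing in $\sigma$, and $Y_0=I$.

Let $\alpha<\beta$ be consecutive points of $\{0,a_1,\ldots,a_r\}$, and fix
$\tau\in[\alpha,\beta)$. On $[\alpha,\beta)$ the space $V_\sigma$ is constant,
and
\[
Y_\sigma=J_\tau X_\sigma^{-1}J_\tau^\top,\qquad
X_\sigma:=\int_0^\infty e^{2(\sigma-\tau)t}
e^{-L_\tau^\top t}F_\tau^\top F_\tau e^{-L_\tau t}dt.
\]
So $Y_\sigma$ is smooth on this interval. We have $X_\tau=I$, and integration
by parts gives
\[
X_\tau'=-2\int_0^\infty t\,\frac d{dt}
\bigl(e^{-L_\tau^\top t}e^{-L_\tau t}\bigr)dt=D_\tau.
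\]
Consequently,
\begin{equation}\label{eq:derivative}
\Phi Y_\tau'F^\top=-\Phi_\tau D_\tau F_\tau^\top.
\end{equation}

Finally, we show that $Y_\sigma$ has no jump at $\beta$. By monotonicity, it
has a left limit $Y\ge Y_\beta$. Fatou's lemma gives
$q_\beta(Yv)\le\liminf_{\sigma\uparrow\beta}q_\sigma(Y_\sigma v)$. By
\eqref{eq:legendre},
\[
v^\top Yv\le2v^\top Yv-q_\beta(Yv)\le v^\top Y_\beta v,
\]
so $Y=Y_\beta$. The path $\sigma\mapsto\Phi Y_\sigma F^\top$ is therefore
continuous on $[0,a]$ and smooth off a finite set. It joins $\Phi F^\top$ to
$0$, and \eqref{eq:integral} follows from \eqref{eq:derivative}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:riccati}]
The lower bound is in Proposition~\ref{prop:lower}. For the upper bound, we may
assume $\cP<+\infty$. Take a test system and its deformation. Apply
Lemma~\ref{lem:pair} with $\Psi=\Phi_\sigma$ and $T=L_\sigma+\sigma I$. By
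\eqref{eq:level} and Property~\ref{pr:lossless}(i),
\begin{equation}\label{eq:Phi}
\norm{\Phi_\sigma}\le\norm{P_{-\sigma}}^{1/2}\norm\Omega
\le\frac{\cP\hs\Omega}{\sqrt{2\sigma}}.
\end{equation}
Now \eqref{eq:integral} and Property~\ref{pr:lossless}(ii) give
\[
\hs{\Phi F^\top}
\le\cP\hs\Omega\sum_{k=1}^r\int_0^{a_k}\frac{d\sigma}{\sqrt{\sigma(a_k-\sigma)}}
=\pi r\,\cP\hs\Omega.
\]
Since $r\le d$, Proposition~\ref{prop:dual} yields $\Chat\le1+\pi d\,\cP$. The
optimality assertion is proved in Example~2.
\end{proof}

\section{Proof of Theorem~\ref{thm:kreiss}}\label{sec:kreiss}

We estimate the integrand in \eqref{eq:integral} in a second way. The Hautus
test bounds the mean oscillation of a transfer function against Poisson
kernels, and such a bound allows only logarithmic growth. This part of the
argument follows the classical use of the Garsia norm for analytic functions of
bounded mean oscillation~\cite[Chapter~VI]{Garnett}.

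\begin{proof}[Proof of Theorem~\ref{thm:kreiss}]
The lower bound is in Proposition~\ref{prop:lower}, and the last assertion is
proved in Example~3. For the upper bound, assume first that $\Chat<+\infty$.
Then $\cH$ and $\cP$ are finite. Take a test system and its deformation, and
put
\[
h_0:=\cH\hs\Omega,\qquad p_0:=\cP\hs\Omega,\qquad M:=256d^3.
\]

\smallskip
\noindent\emph{Estimates at one level.}
Fix $\sigma\in(0,a)$. Let $R$ and $p_k$ be associated with $L_\sigma$ as in
\eqref{eq:RDp}, with $\ell_k=\lambda_k-\sigma$, and put
$G(z):=\Phi_\sigma R(z)F_\sigma^\top$. Property~\ref{pr:lossless}(iii) gives
\begin{equation}\label{eq:Ik}
\hs{\Phi_\sigma D_\sigma F_\sigma^\top}\le2\sum_{k:\,a_k>\sigma}I_k,
\qquad I_k:=\int_\R\norm{G(i\omega)}\,p_k(\omega)\,d\omega.
\end{equation}
By the Cauchy--Schwarz inequality, Property~\ref{pr:lossless}(i) and
\eqref{eq:Phi},
\begin{equation}\label{eq:I-first}
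I_k\le\frac{\hs{\Phi_\sigma}}{\sqrt{a_k-\sigma}}
\le\frac{\sqrt d\,p_0}{\sqrt{2\sigma(a_k-\sigma)}}.
\end{equation}

For $\re z>0$, use $\Psi=\Phi_\sigma R(z)$ and $T=L_\sigma+\sigma I$ in
\eqref{eq:hautus}. These matrices satisfy \eqref{eq:tests}, and
$A^\top\Psi-\Psi T=-\Omega F_\sigma R(z)$. Hence
\begin{equation}\label{eq:garsia}
\hs{\Phi_\sigma R(z)}\le\frac{h_0}{\sigma\sqrt{2\re z}}.
\end{equation}
Since $G'(z)=-\Phi_\sigma R(z)^2F_\sigma^\top$, it follows from
\eqref{eq:garsia}, \eqref{eq:Phi} and Property~\ref{pr:lossless}(i) that
\[
\norm{G'(z)}\le\frac{h_0}{2\sigma\re z},\qquad
\norm{G(z)}\le\frac{p_0}{2\sqrt{\sigma\re z}}.
\]
Put $z_k:=\overline{\lambda_k}-\sigma$ and $b_k:=a_k-\sigma$. Integrating $G'$
horizontally from $z_k$ to the point with real part $Mb_k$, we obtain
\[
\norm{G(z_k)}\le\frac{h_0\log M}{2\sigma}+\frac{p_0}{2\sqrt{M\sigma b_k}}.
\]
The resolvent identity gives
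$G(i\omega)-G(z_k)=(z_k-i\omega)\Phi_\sigma R(z_k)R(i\omega)F_\sigma^\top$.
Also, $p_k(\omega)=b_k/(\pi|z_k-i\omega|^2)$. By
Property~\ref{pr:lossless}(i) and \eqref{eq:garsia},
\[
\int_\R\hs{G(i\omega)-G(z_k)}^2\,p_k(\omega)\,d\omega
=2b_k\hs{\Phi_\sigma R(z_k)}^2\le\frac{h_0^2}{\sigma^2}.
\]
Since $p_k$ is a probability density, the last two estimates imply
\begin{equation}\label{eq:I-second}
I_k\le\frac{h_0}\sigma\Bigl(1+\frac{\log M}2\Bigr)
+\frac{p_0}{2\sqrt{M\sigma(a_k-\sigma)}}.
\end{equation}

\smallskip
\noindent\emph{Integration over the levels.}
For each $k$, use \eqref{eq:I-first} on $(0,a_k/M)$, where
$a_k-\sigma\ge a_k/2$, and use \eqref{eq:I-second} on $(a_k/M,a_k)$. By
\eqref{eq:integral} and \eqref{eq:Ik},
\begin{align*}
\hs{\Phi F^\top}
&\le2d\left[\frac{2\sqrt d+\pi/2}{\sqrt M}\,p_0
+\Bigl(1+\frac{\log M}2\Bigr)h_0\log M\right]\\
&\le\Bigl[\tfrac12\cP+d\,(2+\log M)(\log M)\,\cH\Bigr]\hs\Omega.
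\end{align*}
Proposition~\ref{prop:dual} and the inequality $\cP\le\Chat$ give
\[
\Chat\le1+\tfrac12\Chat+d\,(2+\log M)(\log M)\,\cH.
\]
As $\Chat$ is finite and $d\,\cH\ge1$, we conclude that
$\Chat\le2d(1+\log M)^2\cH$. This proves \eqref{eq:kreiss}, because
$eM\le(9d)^3$.

\smallskip
\noindent\emph{The endpoint.}
The assumption $\Chat<+\infty$ holds at every rate below $\delta_*$. Suppose
now that $\delta_*=0$ and $\cH(0)<+\infty$. The function $\cH(\cdot)$ is
nondecreasing, so the case already proved gives
\[
\cP(0)=\sup_{\delta<0}\cP(\delta)\le\sup_{\delta<0}\Chat(\delta)
\le18\,d\log^2(9d)\,\cH(0).
\]
By Theorem~\ref{thm:riccati}, $\Chat(0)$ is finite, and the argument above
applies.
\end{proof}

\section{Proof of Theorem~\ref{thm:kalman}}\label{sec:kalman}

\begin{proof}
Rescaling time replaces $(A,\delta)$ by $(A/\delta,1)$ and preserves both
$\Chat(\delta)$ and $s(\delta)$. We may thus assume $\delta=1$ and
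$\norm A\le1/2$. Put $s:=s(1)$, and let $\lesssim$ denote an inequality with a
constant depending only on $n$. Let $\chi$ be the characteristic polynomial of
$A$, and write
\[
\frac{\chi(z)-\chi(\zeta)}{z-\zeta}=\sum_{j=0}^{n-1}\chi_j(z)\zeta^j.
\]
Each $\chi_j$ is monic of degree $n-1-j$, with coefficients of modulus
$\lesssim1$. By the Cayley--Hamilton theorem,
\begin{equation}\label{eq:CH}
(zI-A)\sum_{j=0}^{n-1}\chi_j(z)A^j=\chi(z)I.
\end{equation}

\smallskip
\noindent\emph{Lower bound.}
Suppose that $M=A+BK$ satisfies $\norm{e^{Mt}}\le Ce^{-t}$ for all $t\ge0$. On
the disk $|z|\le3/4$, the resolvent of $M$ is analytic and has norm at most
$4C$. Hence
\[
U(z):=BK(zI-M)^{-1}=(zI-A)(zI-M)^{-1}-I
\]
satisfies $U=\Pi U$ and $\norm{U(z)}\le6C$ there. Integrate
$(zI-M)^{-1}=(zI-A)^{-1}(I+\Pi U(z))$ over the boundary circle. By
\eqref{eq:CH},
\[
0=I+\sum_{j=0}^{n-1}A^j\Pi\,\frac1{2\pi i}
\oint_{|z|=3/4}\frac{\chi_j(z)}{\chi(z)}U(z)\,dz.
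\]
Since $|\chi|\ge4^{-n}$ on this circle, the matrix \eqref{eq:kalman} has a
right inverse of norm $\lesssim C$. Therefore $1/s\lesssim\Chat(1)$.

\smallskip
\noindent\emph{Upper bound.}
Let $y_0\in\R^d$ be a unit vector. Write $Ny_0=\sum_jA^jw_j$ with
$w_j\in\Ran B$ and $\sum_j|w_j|^2\le s^{-2}$. The conditions
\[
\bigl(\chi_j(\partial_t)g\bigr)(0)=w_j,\qquad j=0,\ldots,n-1,
\]
form a triangular system for $g(0),\ldots,g^{(n-1)}(0)$ with unit diagonal.
Multiply the resulting Taylor polynomial by a fixed smooth cutoff that equals
one near $0$. This gives a solution $g:[0,\infty)\to\Ran B$, supported in
$[0,1]$, with $C^{n-1}$ norm $\lesssim1/s$.

Put $x:=\sum_jA^j\chi_j(\partial_t)g$. Then $x(0)=Ny_0$ and
$|x(t)|\lesssim e^{-t}/s$. By \eqref{eq:CH},
$\dot x-Ax=\chi(\partial_t)g\in\Ran B$, so $x$ solves \eqref{eq:system} for
some control. Property~\ref{pr:LQ} gives
$2(1-\gamma)\norm{P_\gamma}\lesssim s^{-2}$ for all $\gamma<1$. By
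Theorem~\ref{thm:riccati}, $\Chat(1)\le(1+\pi d)\cP(1)\lesssim1/s$.
\end{proof}

\begin{remark}\label{rem:endpoints}
We check that our formulas reduce to \eqref{eq:QW} for a fixed pair. In the
controllable case,
\[
s(\delta)^2=\min_{|\psi|=1}\sum_{j=0}^{n-1}\delta^{-2j}|\Pi(A^\top)^j\psi|^2.
\]
The first $\mu$ terms never vanish together, while the first $\mu-1$ vanish for
some $\psi$. So $s(\delta)\asymp\delta^{-(\mu-1)}$ for $\delta\ge1$.

In the uncontrollable case, put $\epsilon=\delta_*-\gamma$. The uncontrollable
component of the trajectory gives $\norm{P_\gamma}\ge c\,\epsilon^{1-2q}$. As
in~\cite{QW}, a fixed feedback that places the controllable eigenvalues to the
left of $-\delta_*$ has semigroup bounded by $C(1+t)^{q-1}e^{-\delta_*t}$. It
gives $\norm{P_\gamma}\le C'(\epsilon^{-1}+\epsilon^{1-2q})$. Hence
$\cP(\delta)\asymp(\delta_*-\delta)^{-(q-1)}$ as $\delta\uparrow\delta_*$.
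\end{remark}

\section{Examples}\label{sec:examples}

The first example computes the order of the prefactor in a family that connects
the two laws in \eqref{eq:QW}. The other two prove the optimality assertions of
Theorems~\ref{thm:riccati} and~\ref{thm:kreiss}.

\medskip
\noindent\textbf{Example 1: the passage between the two endpoint laws.}
Consider
\[
\dot x_1=u,\qquad\dot x_2=-x_2+\varepsilon x_1,\qquad\dot x_3=-x_3+x_2.
\]
For $\varepsilon=0$ we have $\delta_*=1$ and $q=2$. For $\varepsilon>0$ the
system is controllable with $\mu=3$. Let $0<\varepsilon\le1$ and
$w:=|\delta-1|+\sqrt\varepsilon$. We show that, with absolute constants,
\begin{equation}\label{eq:crossover}
\Chat(\delta)\asymp
\begin{cases}
1/w,&0<\delta\le1,\\
(w+w^2)/\varepsilon,&\delta\ge1.
\end{cases}
\end{equation}
In particular, $\Chat(\delta)\asymp\varepsilon^{-1/2}$ for
$|\delta-1|\le\sqrt\varepsilon/2$, and
$\Chat(\delta)\asymp(\delta-1)/\varepsilon$ for
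$\sqrt\varepsilon\le\delta-1\le1$. Neither regime appears in \eqref{eq:QW}.

Put $\theta:=\gamma-1$,
$\beta:=(\theta^4+\varepsilon^2\theta^2+\varepsilon^2)^{1/2}$ and
$\alpha:=(2\beta+2\theta^2+\varepsilon^2)^{1/2}$. Then
\[
P_\gamma=\begin{pmatrix}(1+2p)/\alpha&p\\p&\alpha p\end{pmatrix},
\qquad
p=\frac{\beta+\theta^2+\alpha\theta}{\varepsilon^2}
=\frac1{\beta+\theta^2-\alpha\theta}.
\]
Indeed, this matrix is positive definite, and substitution shows that it solves
\eqref{eq:ARE}. With $\rho:=|\theta|+\sqrt\varepsilon$, we have
$\alpha\asymp\rho$ and $\beta\asymp\rho^2$. Taking traces,
\[
\norm{P_\gamma}\asymp\rho^{-1}+\rho^{-3}\quad(\gamma\le1),\qquad
\norm{P_\gamma}\asymp(\rho+\rho^3)/\varepsilon^2\quad(\gamma\ge1).
\]
If $\gamma<\delta\le1$, then $\rho=w+\delta-\gamma$. This gives
$\cP(\delta)^2\asymp1+w^{-2}\asymp w^{-2}$ for $0<\delta\le1$. Now let
$\delta\ge1$. For $1\le\gamma<\delta$, both $\rho$ and $\delta-\gamma$ are at
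most $w$. For $\gamma<1$, we have $\delta-\gamma\le w+\rho$ and
$\rho\ge\sqrt\varepsilon$. In both cases $(\delta-\gamma)\norm{P_\gamma}$ is at
most a constant times $(w^2+w^4)/\varepsilon^2$, and this order is attained at
$\gamma=\delta-w/2$. Theorem~\ref{thm:riccati} now gives \eqref{eq:crossover}.

\medskip
\noindent\textbf{Example 2: the factor $d$ is needed.}
By the shift in Section~\ref{sec:prelim}, it suffices to treat $\delta=0$. Let
$d=2p$. For a small $\theta>0$, put $\alpha_j:=4^{-j}\theta$ and
$\lambda_j:=\alpha_j+ij$, and consider
\begin{equation}\label{eq:osc}
\dot v=u,\qquad\dot\xi_j=\lambda_j\xi_j+\alpha_jv,\qquad j=1,\ldots,p,
\end{equation}
with $u,v\in\R$ and $\xi\in\C^p$. As a real system of dimension $d+1$, it is
controllable by the Hautus test. Write $\widehat v$ for the Laplace transform
of $v$. If $v$ is bounded, then $\xi$ is bounded exactly when
\begin{equation}\label{eq:moments}
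\alpha_j\widehat v(\lambda_j)=-\xi_j(0),\qquad j=1,\ldots,p,
\end{equation}
and in that case $|\xi_j(t)|\le\norm v_\infty$.

The oscillators can be served one after another. Put $v(t)=2\re(z_je^{ijt})$ on
each of the disjoint intervals $[1/(2\alpha_j),2/\alpha_j)$, and $v=0$
elsewhere. Direct integration gives
\[
\alpha_j\widehat v(\lambda_j)=(e^{-1/2}-e^{-2})z_j+O\bigl(\theta\max_l|z_l|\bigr).
\]
Since $2/(e^{-1/2}-e^{-2})<4.25$, for small $\theta$ the equations
\eqref{eq:moments} always have a solution with
\begin{equation}\label{eq:cheap}
\norm v_\infty\le4.3\max_j|\xi_j(0)|.
\end{equation}
A constant feedback has too few poles to imitate this, by the following lemma.
It is proved in Appendix~\ref{app:sums}.

\begin{lemma}\label{lem:sums}
Fix $p$, and let $\theta$ be sufficiently small. Suppose that a bounded real
function $v$ on $[0,\infty)$ solves a homogeneous linear differential equation
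of order $2p+1$ with constant coefficients. If $\alpha_j\widehat v(\lambda_j)=1$
for $j=1,\ldots,p$, then $\norm v_\infty\ge0.9\,p$.
\end{lemma}

Fix $\theta$ so that the lemma and \eqref{eq:cheap} hold. Choose a real-linear
bijection $S:\R^d\to\C^p$ with $Se_1=-(1,\ldots,1)$ and
$\max_j|(Sy)_j|\le1.01|y|$; it suffices to make its other columns small. Let
$(A,B)$ represent \eqref{eq:osc} in the coordinates $x=(v,y)$, where
$y=\varepsilon S^{-1}\xi$. The control of the reduced system is then $v$.

By \eqref{eq:cheap}, every unit vector $y_0$ is the initial value of a reduced
trajectory with $\norm v_\infty\le4.35/\varepsilon$ and with $y$ bounded
independently of $\varepsilon$. For small $\varepsilon$, Property~\ref{pr:LQ}
gives $\cP(0)\le4.5/\varepsilon$.

On the other hand, take any feedback with bounded closed-loop semigroup, and
start from $x(0)=(0,e_1)$. By the Cayley--Hamilton theorem and
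\eqref{eq:moments}, Lemma~\ref{lem:sums} applies to $\varepsilon v$. Therefore
\[
\Chat(0)\ge\frac{0.9\,p}\varepsilon\ge\frac p5\,\cP(0)=\frac d{10}\,\cP(0).
\]

\medskip
\noindent\textbf{Example 3: test matrices of size $d$ are needed.}
Let $n=d+1$ and $B=e_1$, and let $Ae_j=e_{j+1}$ for $j<n$ and $Ae_n=0$. By
Theorem~\ref{thm:kalman}, $\Chat(\delta)\asymp\delta^d$ for $\delta\ge2$. We
show that all tests of a fixed size $k\le d$ satisfy \eqref{eq:hautus} with
$h=O(\delta^k)$, where the constants depend only on $d$. This proves the last
assertion of Theorem~\ref{thm:kreiss}.

Let $\sigma,\Psi,T$ satisfy \eqref{eq:tests}, and put $E:=A^\top\Psi-\Psi T$.
If $\sigma>2\delta$, then
$\hs E\ge(\sigma-\delta-1)\hs\Psi\ge\frac\sigma4\hs\Psi$. For
$\sigma\le2\delta$, it suffices to prove that $\hs\Psi=O(\delta^{k-1})\hs E$.

Let $\psi_j$ and $E_j$ be the rows of $\Psi$ and $E$. We have $\psi_1=0$ and
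$E_j=\psi_{j+1}-\psi_jT$, where $\psi_{n+1}:=0$. Thus
\begin{equation}\label{eq:generating}
\Bigl(\sum_j\psi_jz^{-j}\Bigr)(zI-T)=\sum_jE_jz^{-j}.
\end{equation}
Choose a circle $|z|=\rho\in[1,2]$ at distance at least $1/(2k)$ from the
eigenvalues $\tau_j$ of $T$. For $z$ on this circle, put $m_j:=|z-\tau_j|$. In
a Schur basis, the inequality $T+T^*+2\delta I\ge0$ gives
\[
|T_{jl}|\le2\sqrt{(\re\tau_j+\delta)(\re\tau_l+\delta)}
=O(\delta)\sqrt{m_jm_l},\qquad j<l.
\]
Multiply $zI-T$ on both sides by $\operatorname{diag}(m_j^{-1/2})$. The result
is triangular, with diagonal entries of modulus one and other entries
$O(\delta)$. Hence $\norm{(zI-T)^{-1}}=O(\delta^{k-1})$ on the circle. The
required bound follows from \eqref{eq:generating} and Parseval's identity.

\section{Appendix}\label{sec:appendix}
\renewcommand{\thesubsection}{\Alph{subsection}}

\subsection{Estimates for lossless pairs}\label{app:lossless}

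\begin{proof}[Proof of Property~\ref{pr:lossless}]
(i) Differentiating $e^{-L^\top t}e^{-Lt}$ and $e^{-Lt}e^{-L^\top t}$ shows
that
\[
\int_0^\infty e^{-L^\top t}F^\top Fe^{-Lt}dt
=\int_0^\infty e^{-Lt}F^\top Fe^{-L^\top t}dt=I.
\]
This gives the first identity in (i) and, by Plancherel's theorem, the second.
The two bounds follow from $R(z)=\int_0^\infty e^{-zt}e^{-Lt}dt$ and the
Cauchy--Schwarz inequality.

For the other parts, write $R=R(i\omega)$. We will use
\begin{equation}\label{eq:RR}
D=\frac1\pi\int_\R R^*R\,d\omega,\qquad R+R^*=RF^\top FR^*\ge0.
\end{equation}

(ii) Since $L^\top D+DL=2I$,
\[
\hs{DF^\top}^2=\tr\bigl(D^2(L+L^\top)\bigr)
=\tr\bigl(D(L^\top D+DL)\bigr)=2\tr D.
\]
In a Schur basis for $L$, the matrix $R$ is upper triangular, with diagonal
entries $(i\omega+\ell_k)^{-1}$. The positive semidefinite matrix $R+R^*$ has
diagonal entries $2\pi p_k$ and entries $R_{jk}$ above the diagonal. So
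$|R_{jk}|^2\le4\pi^2p_jp_k$ for $j<k$. By \eqref{eq:RR} and the Cauchy--Schwarz
inequality,
\[
\tr D\le\sum_k\frac1{b_k}+4\pi\sum_{j<k}\int_\R p_jp_k\,d\omega
\le\sum_k\frac1{b_k}+\sum_{j<k}\frac2{\sqrt{b_jb_k}}
=\Bigl(\sum_kb_k^{-1/2}\Bigr)^2.
\]

(iii) By \eqref{eq:RR}, $R^*R=RF^\top FR^*R-R^2$. Moreover,
$\int_\R R^2d\omega=0$, because $R^2=i\,dR/d\omega$. Hence
\[
UDF^\top=\frac1\pi\int_\R(URF^\top)(FR^*RF^\top)\,d\omega.
\]
The second factor is positive semidefinite, with trace
$\tr(R+R^*)=2\pi\sum_kp_k$. Its Hilbert--Schmidt norm is at most this trace,
which proves (iii).
\end{proof}

\subsection{A lower bound for exponential sums}\label{app:sums}

\begin{proof}[Proof of Lemma~\ref{lem:sums}]
Suppose that, along a sequence $\theta\to0$, there are such functions with
$\norm v_\infty\le C:=0.9\,p$. Each $\widehat v$ is rational, with at most
$2p+1$ poles counted with multiplicity, all in the closed left half-plane.

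We first show that, for each $\eta>0$, the values $\widehat v(z)$ are bounded
independently of $\theta$ when $|z|\le p+1$ and $z$ is at distance at least
$\eta$ from the poles. Give the complex span of the translates
$v(\cdot+t)$, $t\ge0$, the supremum norm. Its dimension is at most $2p+1$, and
the eigenvalues $\nu$ of $\partial_t$ on it are the poles of $\widehat v$. The
operator $\mathcal T:=(1-\partial_t)^{-1}$ is an average of translations, so
its norm is at most one. Furthermore,
\[
\widehat v(z)=\bigl((z-\partial_t)^{-1}v\bigr)(0),\qquad
(z-\partial_t)^{-1}=\mathcal T\bigl(I+(z-1)\mathcal T\bigr)^{-1}.
\]
The operator $I+(z-1)\mathcal T$ has norm at most $p+3$. Its eigenvalues
$(z-\nu)/(1-\nu)$ have modulus at least $\eta/(\eta+p+2)$. By the
Cayley--Hamilton theorem, its inverse is bounded in terms of $\eta$ and $p$,
which proves the claim.

Since $\widehat v(\lambda_j)=1/\alpha_j\to\infty$, for each $j=1,\ldots,p$ some
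pole $\nu_j$ tends to $ij$. These poles and their conjugates leave room for at
most one more, which is then real. Thus, for small $\theta$,
\[
v(t)=c_0e^{\nu_0t}+2\re\sum_{j=1}^pc_je^{\nu_jt},
\qquad c_0\in\R,\quad\nu_0\le0.
\]
Integrating $\widehat v$ over the circles $|z-ij|=1/3$ and using the claim, we
see that $c_1,\ldots,c_p$ are bounded. So is $c_0$, because $|v(0)|\le C$. It
follows that
\[
1=\alpha_j\widehat v(\lambda_j)=\frac{c_j}{\zeta_j}+o(1),
\qquad\zeta_j:=\frac{\lambda_j-\nu_j}{\alpha_j},\qquad\re\zeta_j\ge1.
\]
Hence $\zeta_j$ is bounded, and $\re c_j\ge1-o(1)$.

Uniformly on $[0,2\pi]$, we have
$v(t)=c_0e^{\nu_0t}+2\re\sum_jc_je^{ijt}+o(1)$. Averaging over this interval and
using $\nu_0\le0$ gives $|c_0|e^{2\pi\nu_0}\le C+o(1)$. Therefore
\[
C\ge v(2\pi)\ge2p-C-o(1),
\]
which contradicts $C=0.9\,p$.
\end{proof}

\end{document}
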